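# The Number of Tunable Gates Needed to Load Maximum Entropy Distributions and Their Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistics-informed parameterized quantum circuit loads a family of distributions with one static circuit, in which only some rotation angles depend on the model. We determine how many such tunable gates are needed when fixed gates are free. Consider a fixed, smooth, nondegenerate maximum entropy family with $M$ bounded multipliers on a sufficiently fine grid. At small error $\epsilon\le 1/(12K)$, the optimal count for a labelled mixture of $K$ components is $\Theta(K+K\log\log(1/\epsilon)/\log(K+1))$. A mixture can therefore cost a factor of order $\log K$ less than its components. For heralded circuits we obtain the leading constant when $K$ and $\log\log(1/\epsilon)/\log K$ are both large. We also determine the trade-off between gates and $p\ge M$ shared angles for one heralded distribution, and the optimal dependence on width for Gaussian mixtures. In particular, a static Gaussian loader with tunable mean and boundedly many angles cannot have cost logarithmic in the inverse filling rate.

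---

*Introduction* – A statistical model is calibrated by changing its parameters many times. On a quantum processor it is therefore useful to separate the gates that are compiled once from those that must be reset. Zhuang *et al.* [1] organize state preparation around this separation. Their loader places the $M$ multipliers of a maximum entropy distribution in $M$ angles, and repeats that layer a stated $\mathcal O(\log(1/\mathcal F\epsilon))$ times, where $\mathcal F$ is the filling rate. Their mixer reuses the fixed layers across the components of a mixture.

This leaves open how small the tunable part can be, and whether it too can be shared. Exponential encoding [2,3] gives degree $d$ in one variable with $\mathcal O(\log d)$ gates. Applied to each component, it uses about $KM\log\log(1/\epsilon)$ gates for a $K$-component mixture. The closest lower bounds [4,5] prescribe how the angles depend on the input, and do not say whether the costs of independent components add. Here we show that they do not add, and we determine the saving.

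Logarithms are to base two, and $L=\log(1/\epsilon)$. On the grid $x\in\{j/2^n:0\le j<2^n\}$, let

$$|\psi_\lambda\rangle=\frac1{\mathcal N_\lambda}\sum_x h(x)\,e^{\lambda\cdot f(x)}|x\rangle,\qquad \lambda\in B\subseteq[-\Lambda,\Lambda]^M. \tag{1}$$

Here $\Lambda\ge1$, the constraints are $f:[0,1]\to[0,1]^M$, and $h$ is a fixed positive continuous function. We call the family *regular* if $f$ is $C^1$, the functions $1,f_1,\dots,f_M$ are linearly independent, and $B$ has nonempty interior. After rescaling, this covers the families tabulated in [1], with bounded multipliers and on compact intervals that avoid the singularity of $\ln x$.

A *static circuit* interleaves arbitrary fixed unitaries with $k$ *tunable gates* $P(\theta)=\mathrm{diag}(1,e^{i\theta})$. Its angles may be arbitrary functions of the model, and several gates may share one angle. The circuit is *heralded* if it ends with a postselection, as in [1], and *deterministic* otherwise. All our lower bounds allow any number of ancillas and any positive success probability. Definitions and proofs are in the Supplemental Material (SM).

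*Maximum entropy distribution loader* – The output of a static circuit is a polynomial in its phases. Hence $\Delta$ copies of the output lie in a fixed space of dimension at most $(\Delta+1)^k$. With only $p$ angles, the dimension is also at most $(1+\Delta k/p)^p$. On the other hand, $M$ copies of the states (1) span at least of order $(L/\log L)^M$ directions at resolution $\epsilon$. A lattice construction matches the resulting bound.

**Theorem 1 (Gates versus shared angles).** *Fix a regular family and an integer $p\ge M$. Let $\epsilon$ be sufficiently small and $2^n\ge L^2$. The least number of tunable gates in a heralded loader with error $\epsilon$ and at most $p$ angles is*

$$\Theta\big((L/\log L)^{M/p}\big).$$

*With no limit on the angles, it is $\Theta(\log L)$. Both upper bounds have constant success probability. All constants depend only on the family and $p$.*

Thus the $\mathcal O(L)$ repetitions in [1] are optimal for $M$ angles up to a factor $\log L$. One extra angle already improves the exponent.

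*Mixture of distributions* – As in Theorem 2 of [1], we keep a register that labels the component. The *labelled mixture* is

$$|\Psi\rangle=\sum_{r=1}^K a_r|r\rangle|\psi_{\lambda^{(r)}}\rangle,\qquad a_r\ge0,\quad \sum_r a_r^2=1,\quad \lambda^{(r)}\in B. \tag{2}$$

One circuit must serve all weights and multipliers.

Our mixer has three steps. First, it prepares the label register. Second, it reads rounded multipliers from a table in which every tunable gate belongs to a point or a line of a finite plane. Third, it corrects the rounding, using residuals stored as a word of a real erasure code of length $(1+o(1))K$. Each multiplication by a residual uses up one coordinate, and the unused coordinates still determine that residual. One block of $(1+o(1))K$ gates therefore supplies $K^{1-o(1)}$ multiplications to whichever component is selected.

**Theorem 2 (Optimal mixer).** *Fix a regular family. There is $\epsilon_0>0$ such that for all $K\ge1$, $\epsilon\le\min\{\epsilon_0,1/(12K)\}$ and $2^n\ge L^2$, the least number of tunable gates that loads (2) with error $\epsilon$ is*

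$$\Theta\!\left(K+\frac{K\log L}{\log(K+1)}\right).$$

*This holds for both heralded and deterministic circuits, with constants depending only on the family. If $K\to\infty$ and $\log L/\log K\to\infty$, the heralded optimum is*

$$(1+o(1))\,\frac{KM\log L}{\log K},$$

*and a circuit of this cost succeeds with probability at least $3/4$.*

In particular, a bounded number of tunable gates per component reaches error $2^{-K^{c}}$ for any fixed $c>0$. A single component needs $\Theta(\log K)$ gates at that error.

*Gaussian mixtures and the filling rate* – Now let each component have amplitudes proportional to $e^{-(x-\mu)^2/2s^2}$, with tunable $\mu\in[0,1]$ and $s\in[\sigma,1]$. We also consider the *summed mixture*, the normalization of $\sum_r a_r|\psi_{\lambda^{(r)}}\rangle$. Its amplitudes are proportional to a mixture density.

**Theorem 3 (Gaussian mixtures).** *There is an absolute $\epsilon_0>0$ such that the following hold, with absolute constants, whenever $\sigma\le1/2$, $\epsilon\le\min\{\epsilon_0,1/(12K)\}$ and $2^n\ge\max\{L^2,1/\sigma\}$.*

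*(a) The least number of tunable gates for the labelled mixture, heralded or deterministic, is*

$$\Theta\!\left(K+\frac{K\log(L/\sigma)}{\log(K+1)}\right).$$

*(b) If $L/\sigma\ge(4K)^{16}$, the same formula holds for heralding the summed mixture. The upper bound has success probability at least $1/(2K)$.*

*(c) For $K=1$, a heralded circuit with $p$ angles needs $k\ge p\big((64\sigma)^{-1/p}-1\big)$.*

These Gaussians have filling rate (root mean square over maximum) $\mathcal F=\Omega(\sqrt\sigma)$. Read as a statement about one circuit for all means, Theorem 1 of [1] would give two angles and $\mathcal O(\log(1/\sigma))$ tunable gates at fixed error. Part (c) requires $\Omega(\sigma^{-1/2})$, so that reading fails. No bounded number of extra angles restores it. The gap arises where the proof in [1] identifies $\exp(\sum_m|\lambda_m|\|f_m\|_{\max})/\mathcal N$ with $1/\mathcal F$, which neglects cancellation between constraints. Part (a) recovers a logarithmic count of tunable gates by using more angles.

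*Conclusion* – Independent components of a mixture can share tunable gates, and at high precision the best possible saving is of order $\log K$. Our results concern the gates that change with the model, and we claim no reduction in total depth. For one distribution with unlimited angles, the proofs place the coefficient of $\log L$ between $M/\log(M+1)$ and $M$. Its value for $M\ge2$ remains open.

---

# Supplemental Material

## 1. Related works

### A. Works on counting parameter-dependent gates

The expansion of a circuit as a trigonometric polynomial, and the count of its frequencies, are standard [4,6]. Gil Vidal and Theis [4] bound the number of encoding gates needed to represent a scalar function exactly, for linear and arcsine encodings. They ask for approximate versions. Liu and Pira [5] prove an $\Omega(L)$ bound for approximating certain targets with uploads of one fixed frequency. The case $p=M$ of Theorem 1 is related, but allows arbitrary angle functions and postselection. The $\mathcal O(\log L)$ upper bound for one component is a direct use of exponential encoding [2,3].

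### B. Works on mixtures and shared costs

Mixtures are loaded by linear combinations of unitaries in [1,7]. Mass production theorems [8] also show that quantum costs need not add, but they concern the total size of circuits for many copies of one state or unitary. Here the components have independent parameters.

Several ingredients are borrowed. The count $(\Delta+1)^k$ underlies coin weighing and dissociated sets [9], and the use of products to amplify a dimension bound resembles the Shoup–Smolensky method [10]. Products of distinct coordinate forms of a code are known to span all forms of each degree up to the minimum distance [11]. Lemma 11 is a version of this fact with bounded coefficients, using the real codes of [12]. To our knowledge, the saving in tunable gates and the matching bounds in Theorems 1–3 are new.

## 2. Loading a single distribution

### A. Static circuits and their tensor powers

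**Definition 4 (Loading a family).** Let $U(\theta)$ be a static circuit in which angle $\theta_l$ drives $k_l$ gates, with $\sum_{l=1}^p k_l=k$. Let $\Pi$ be a fixed projector. The circuit *heralds* $\{\Psi_u\}$ with error $\epsilon$ if, for every $u$, some choice of angles and some unit vector $g_u$ satisfy

$$\|\chi_u-\Psi_u\otimes g_u\|\le\epsilon,\qquad \chi_u=\frac{\Pi U(\theta)|0\rangle}{\|\Pi U(\theta)|0\rangle\|}.$$

It is *deterministic* if $\Pi=I$ and $g_u=|0\rangle$ up to a phase.

Up to a global phase, a Pauli rotation costs one tunable gate and a controlled Pauli rotation costs two. Since $P(-\theta)\propto XP(\theta)X$, inverses need no new angle. The circuits of [1] therefore fit this definition.

**Lemma 5 (Dimension bound).** *The dimension $\mathcal D_\Delta$ of the span of all $\chi_u^{\otimes\Delta}$ satisfies*

$$\mathcal D_\Delta\le(\Delta+1)^k\qquad\text{and}\qquad \mathcal D_\Delta\le(1+\Delta k/p)^p.$$

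*Proof.* The vector $(\Pi U(\theta)|0\rangle)^{\otimes\Delta}$ is a polynomial with fixed vector coefficients and degree at most $\Delta k_l$ in $e^{i\theta_l}$. It has at most $\prod_l(1+\Delta k_l)$ coefficients. The first bound follows from $1+\Delta k_l\le(1+\Delta)^{k_l}$, and the second from the AM–GM inequality. ∎

**Lemma 6 (Stability of independence).** *Suppose $R$ members of the family satisfy $\|\sum_u\alpha_u\Psi_u^{\otimes\Delta}\|\ge\delta\|\alpha\|_2$ for all $\alpha\in\mathbb C^R$. If $\Delta\epsilon\sqrt R<\delta$, then $\mathcal D_\Delta\ge R$.*

*Proof.* Expanding the ancillas in an orthonormal basis $\{e\}$ gives

$$\Big\|\sum_u\alpha_u\Psi_u^{\otimes\Delta}\otimes g_u^{\otimes\Delta}\Big\|^2=\sum_e\Big\|\sum_u\alpha_u\langle e|g_u^{\otimes\Delta}\rangle\Psi_u^{\otimes\Delta}\Big\|^2\ge\delta^2\|\alpha\|_2^2.$$

Replacing each $\Psi_u\otimes g_u$ by $\chi_u$ moves the sum by at most $\Delta\epsilon\sqrt R\|\alpha\|_2$. So the $\chi_u^{\otimes\Delta}$ are linearly independent. ∎

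### B. Independence of maximum entropy states

Below, $C$ and $c$ denote positive constants that depend only on the family and may change between occurrences.

**Lemma 7 (Independence of $M$ copies).** *For a regular family, an integer $Q\ge2$ and $2^n\ge CQ^2$, there is $G\subset B$ with $|G|=Q^M$ such that*

$$\Big\|\sum_{\lambda\in G}\alpha_\lambda\psi_\lambda^{\otimes M}\Big\|\ge Q^{-CQ}\|\alpha\|_2\qquad\text{for all }\alpha.$$

*Proof.* Choose $\lambda^0+[0,\kappa]^M\subseteq B$ with $0<\kappa\le1$, and put $G=\lambda^0+(\kappa/Q)\{0,\dots,Q-1\}^M$. For $\mathbf x\in[0,1]^M$ let $y(\mathbf x)=\sum_{l=1}^Mf(x_l)$.

The derivatives $f_m'$ are linearly independent, so $\det(f_m'(x_l))\ne0$ at some interior point. By the inverse function theorem, the image of $y$ contains a closed cube $Y$ of constant side.

Write $\mathcal N_\lambda=2^{n/2}Z_\lambda$, so that $c\le Z_\lambda\le C$. The amplitude of the sum at a grid point $\mathbf x$ is

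$$2^{-nM/2}\Big(\prod_lh(x_l)\Big)e^{\lambda^0\cdot y}\,W(t),\qquad t_m=e^{\kappa y_m/Q}. \tag{S1}$$

Here $W$ has coefficients $\alpha_\lambda Z_\lambda^{-M}$ and degree less than $Q$ in each variable. As $y$ ranges over $Y$, the point $t$ ranges over a box $T\subseteq[1,e^M]^M$ whose sides are at least $c/Q$. Let $W_*=\max_T|W|$.

First we bound $\alpha$ in terms of $W_*$. In the tensor Chebyshev basis of $T$, each of the $Q^M$ coefficients of $W$ has modulus at most $2^MW_*$. The affine map from a side of $T$ to $[-1,1]$ has coefficients at most $CQ$ in modulus. By the three-term recurrence, the absolute monomial coefficients of the rescaled Chebyshev polynomial of degree $j$ sum to at most $(CQ)^j$. Hence

$$\|\alpha\|_2\le Q^{CQ}W_*. \tag{S2}$$

Next we show that $|W|$ is large at many grid points. Markov's inequality gives $|\partial W/\partial t_m|\le CQ^3W_*$ on $T$, so $|\partial W/\partial y_m|\le CQ^2W_*$ on $Y$. Thus $|W|\ge W_*/2$ on a subcube $Y'\subseteq Y$ of side $c/Q^2$.

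Take a preimage of the centre of $Y'$. Since $y$ is Lipschitz, a cube in $[0,1]^M$ of side $c/Q^2$ containing this preimage maps into $Y'$. For $2^n\ge CQ^2$, that cube contains at least a fraction $cQ^{-2M}$ of the grid. By (S1), the sum has norm at least $cQ^{-M}W_*$. Combining this with (S2) proves the lemma. ∎

### C. A loader with shared angles

We use linear combinations of unitaries [14] in the following form. Let $\omega$ be a finitely valued random variable whose law may depend on a control register, but not on the model. Prepare $\sum_\omega\sqrt{\Pr(\omega)}|\omega\rangle$, apply $U_\omega$ controlled on $\omega$, undo the preparation, and herald on $|0\rangle$. This applies $\mathbb E[U_\omega]$, and we call it *averaging*.

A *sign of mean $y$* is a fresh $\pm1$ random variable with conditional mean $y\in[-1,1]$. We also use the bounds

$$\Pr(\mathrm{Poisson}(\gamma)>d)\le\frac{\gamma^{d+1}}{(d+1)!},\qquad \Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|w\|}. \tag{S3}$$

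**Lemma 8 (Short expansions in $p$ angles).** *Fix $p\ge M$. For each integer $d\ge2$ there are linear forms $\phi_1,\dots,\phi_p$ in $\theta\in\mathbb R^M$ with the following property. For every integer vector $J\in[-d,d]^M$, the form $J\cdot\theta$ is an integer combination of the $\phi_l$ with coefficients $\mathcal O(d^{M/p})$.*

*Proof.* The case $p=M$ is immediate. Otherwise put

$$q=\lceil d^{1-M/p}\rceil,\qquad A=\lceil q^{M/(p-M)}\rceil=\mathcal O(d^{M/p}).$$

Define $u_{M+1}=0$ and $u_m=(e_m+u_{m+1})/q$, where the $e_m$ are the standard basis vectors. Then $u_1,\dots,u_M$ is a basis and $\|u_m\|_\infty=1/q$. Modulo $\mathbb Z^M$ we have $u_m\equiv q^{m-1}u_1$ and $q^Mu_1\equiv0$. For $0\le l<p-M$, choose $w_l\in[0,1)^M$ with $w_l\equiv A^lu_1$.

The vector $v=\sum_mJ_mu_m$ is congruent to $ju_1$ for some $0\le j<q^M\le A^{p-M}$. Let $j_l$ be the base-$A$ digits of $j$. Then $v-\sum_lj_lw_l$ is an integer vector with entries of modulus at most $Md/q+(p-M)A=\mathcal O(d^{M/p})$. This expands $v$ in the $p$ vectors $e_m$ and $w_l$. Now apply the linear map $u_m\mapsto\theta_m$. ∎

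**Proof of Theorem 1.**

**Correctness.** Write $\lambda_m=\Lambda\cos\theta_m$ and start from the fixed state $\psi_0\propto\sum_xh(x)|x\rangle$. Given $x$, draw independent $j_m\sim\mathrm{Poisson}(\Lambda)$. Let $J_m$ be a sum of $j_m$ signs of mean zero, and let $\xi$ be a sign of mean $\prod_mf_m(x)^{j_m}$. Then

$$\mathbb E[\xi e^{iJ\cdot\theta}]=\prod_me^{-\Lambda}e^{\Lambda f_m(x)\cos\theta_m}=e^{-M\Lambda}e^{\lambda\cdot f(x)}.$$

This multiplier turns $\psi_0$ into a multiple of $\psi_\lambda$ of norm at least $e^{-2M\Lambda}$.

**Error analysis.** When $\sum_mj_m>d$, use $J=0$ and a sign of mean zero instead. The expectation changes by at most $(M\Lambda)^{d+1}/(d+1)!$. By (S3), averaging with some $d=\mathcal O(L/\log L)$ gives error $\epsilon$ and constant success probability.

**Complexity.** It remains to apply $e^{iJ\cdot\theta}$. With unlimited angles, apply $P(2^b\theta_m)$ to bit $b$ of $J_m+d$. This uses $M\lceil\log(2d+1)\rceil$ gates.

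With $p$ angles, let the integer $A'=\mathcal O(d^{M/p})$ bound the coefficients in Lemma 8. Add $A'$ to the coefficient of $\phi_l$, write the result in unary on $2A'$ qubits, apply $P(\phi_l)$ to each, and uncompute. This uses $2pA'$ gates in all. In both cases the offsets contribute only a global phase.

**Lower bound.** Take $Q=\lfloor cL/\log L\rfloor$ with $c$ small. For large $L$ we have $2^n\ge CQ^2$ and $M\epsilon Q^{M/2}<Q^{-CQ}$. Lemmas 6 and 7 give $\mathcal D_M\ge Q^M$. By Lemma 5,

$$k\ge\frac pM\big(Q^{M/p}-1\big)\qquad\text{and}\qquad k\ge\frac{M\log Q}{\log(M+1)}.\qquad∎$$

## 3. Weighted mixture of distributions

### A. A shared lookup table

**Lemma 9 (Lookup from a finite plane).** *One static circuit with at most $5K\lceil2w/\log(K+1)\rceil$ tunable gates implements*

$$|r,z\rangle\mapsto|r,z+y_r\bmod2^w\rangle$$

*exactly, for every table of $w$-bit words $y_1,\dots,y_K$.*

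*Proof.* To *fire* a gate under a condition, compute the condition into an ancilla, apply the gate there, and uncompute. Choose a prime $q$ with $\sqrt K\le q\le2\sqrt K$, and identify the labels with distinct points of $\mathbb F_q^2$.

Given numbers $\theta_r$, provide one gate of angle $\sum_{r\in\ell}\theta_r$ for each nonvertical line $\ell$, and one gate of angle $-\theta_r$ for each label. There are $q^2+K\le5K$ gates.

On input $(r,j)$ with $0\le j\le q$, fire the lines through $r$ with slopes $0,\dots,j-1$. Also fire the gate of every other label on these lines. The lines meet only at $r$, so all other labels cancel and the total phase is $j\theta_r$.

For $0\le j<2^w$, expand $j$ in base $q+1$, and handle digit $b$ with the numbers $(q+1)^b\theta_r$. There are at most $\lceil2w/\log(K+1)\rceil$ digits. Finally, take $\theta_r=2\pi y_r/2^w$ and conjugate by the Fourier transform modulo $2^w$. ∎

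### B. Shared powers

We use the existence of restricted isometries [12,13]. There is an absolute $C_0$ such that, for $1\le D\le N$ and $R\ge C_0D\log(2N)$, some real $R\times N$ matrix $H$ satisfies

$$\tfrac12\|v\|\le\|Hv\|\le2\|v\|\quad\text{whenever $v$ has at most $D$ nonzero entries.} \tag{S4}$$

For a large absolute constant $C_1$, set

$$D=\Big\lceil\frac K{\log^2(K+1)}\Big\rceil,\qquad N=K+\lceil C_1D\log(K+1)\rceil,\qquad \Gamma=5N.$$

Then $N=\mathcal O(K)$ and $\log(D+1)=\Theta(\log(K+1))$. As $K\to\infty$, we have $N\sim K$ and $\log(D+1)\sim\log K$.

**Lemma 10 (Stable erasure code).** *There is a linear isometry $V:\mathbb R^K\to\mathbb R^N$ with the following property. For every label $r$ and set $S$ of at most $D$ coordinates, some vector $v$ vanishing on $S$ satisfies $\|v\|_1\le\Gamma$ and $v\cdot Vt=t_r$ for all $t$.*

*Proof.* Since $N\le(C_1+2)K^2$, a large $C_1$ ensures $N-K\ge C_0D\log(2N)$. Take $H$ as in (S4) with $N-K$ rows, and let $V$ be an isometry into $\ker H$. The columns of $H$ have norm at most $2$, so $\|H\|\le2\sqrt N$. For $z=Vt$,

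$$\|z|_S\|\le2\|H(z|_S)\|=2\|H(z|_{S^c})\|\le4\sqrt N\,\|z|_{S^c}\|.$$

Hence $|t_r|\le\|z\|\le5\sqrt N\|z|_{S^c}\|$. So $t_r$ is a linear functional of $z|_{S^c}$ of Euclidean norm at most $5\sqrt N$. Its representing vector has $\ell_1$ norm at most $5N$. ∎

**Lemma 11 (Powers from squarefree products).** *For an integer $d\ge1$, let $z(t)$ be the concatenation of the blocks*

$$V\big(t_1^{(D+1)^b},\dots,t_K^{(D+1)^b}\big),\qquad 0\le b<\Big\lceil\frac{\log(d+1)}{\log(D+1)}\Big\rceil,$$

*and write $z^S=\prod_{\ell\in S}z_\ell$. For every label $r$ and $0\le j\le d$, there are a random sign $\xi$ and a random set $S$, with joint law independent of $t$, such that*

$$\mathbb E[\xi z^S]=(t_r/\Gamma)^j.$$

*Proof.* Let $j_b\le D$ be the digits of $j$ in base $D+1$. In block $b$, choose $j_b$ distinct coordinates one at a time. At each step, take $v$ from Lemma 10 for the coordinates already chosen in that block. Pick $\ell$ with probability $|v_\ell|/\|v\|_1$, and attach a sign of mean $\mathrm{sgn}(v_\ell)\|v\|_1/\Gamma$.

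Whatever the earlier choices were, the signed coordinate has conditional mean $t_r^{(D+1)^b}/\Gamma$. The product of all signed coordinates therefore has mean $t_r^j\,\Gamma^{-\sum_bj_b}$. Multiply by one more sign, of mean $\Gamma^{\sum_bj_b-j}\le1$. ∎

### C. The mixer

**Lemma 12 (Mixer for arbitrary constraints).** *For any family (1), regular or not, and any $\epsilon\le1/2$, the mixture (2) can be heralded with success probability at least $3/4$ using*

$$k\le\frac{MN\log(L+2)}{\log(D+1)}+\mathcal O\!\left(KM\Big(1+\frac{\log(M\Lambda)}{\log(K+1)}\Big)\right) \tag{S5}$$

*tunable gates. The implied constant is absolute. Three times as many gates suffice deterministically.*

*Proof.* Set

$$d=\lceil L\rceil,\qquad\gamma=\frac1{10M},\qquad\tau=\frac1{10\sqrt{KM}},\qquad\eta=\frac{\gamma\tau}\Gamma.$$

Round each multiplier toward zero to a multiple of $\eta$. This gives

$$\lambda^{(r)}=\nu^{(r)}+\gamma t^{(r)}/\Gamma,\qquad\|t^{(r)}\|_\infty\le\tau.$$

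Each $\nu^{(r)}$ is described by $w=\mathcal O(M\log(2KM\Lambda))$ bits.

**Step 1. Prepare the labels.** Add a failure label $0$, on which the lookup fires nothing. Prepare a unit vector $\sum_{r=0}^K\tilde a_r|r\rangle$ with nonnegative entries, to be specified below. This takes $K$ two-level rotations. Each has fixed eigenvectors and eigenvalues among $1,e^{\pm i\theta}$, so each costs two tunable gates.

**Step 2. Load the rounded components.** Look up $\nu^{(r)}$ by Lemma 9. Apply a fixed unitary $|\nu\rangle|0\rangle\mapsto|\nu\rangle|\psi_\nu\rangle$, where $\psi_\nu$ is given by (1) even if $\nu\notin B$. Then undo the lookup.

**Step 3. Correct the rounding.** For each $m$, form the vector of Lemma 11 from $(t_m^{(1)},\dots,t_m^{(K)})$. Let $z$ be the concatenation of these $M$ vectors. Since $V$ is an isometry,

$$\|z\|^2\le KM\sum_{b\ge0}\tau^{2(D+1)^b}\le2KM\tau^2=\frac1{50}.$$

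With one tunable gate per coordinate, prepare

$$|z\rangle=\bigotimes_\ell\frac{|0\rangle+z_\ell|1\rangle}{\sqrt{1+z_\ell^2}}=\zeta\sum_Sz^S|S\rangle,\qquad\zeta\ge e^{-1/100}.$$

Given $(r,x)$ with $r\ne0$, draw independent $j_m\sim\mathrm{Poisson}(\gamma)$, and define $(\xi,S)$ as follows.

- If $\sum_mj_m\le d$, run Lemma 11 independently for each $m$ with exponent $j_m$. Let $S$ be the union of the sets. Let $\xi$ be the product of the signs and of a further sign of mean $\prod_mf_m(x)^{j_m}$.
- Otherwise take $S=\emptyset$ and a sign of mean zero.

This law does not depend on the model. Average the unitaries $\xi X_S$ on the register $|z\rangle$, where $X_S$ flips the qubits in $S$. Herald on $r\ne0$ and on all ancillas being zero.

**Correctness and error analysis.** Since $\langle0|X_S|z\rangle=\zeta z^S$, Step 3 multiplies $|r,x\rangle$ by

$$\zeta e^{-1/10}\sum_{j_1+\dots+j_M\le d}\ \prod_m\frac{\big(\gamma t_m^{(r)}f_m(x)/\Gamma\big)^{j_m}}{j_m!}.$$

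By (S3), this is within $\delta=10^{-(d+1)}\le\min\{\epsilon/10,1/100\}$ of $\zeta e^{-1/10}e^{(\lambda^{(r)}-\nu^{(r)})\cdot f(x)}$. The latter multiplier maps $\psi_{\nu^{(r)}}$ to $\rho_r\psi_{\lambda^{(r)}}$, where $M\eta\le1/500$ gives

$$\rho_r\ge e^{-1/100-1/10-M\eta}>0.89.$$

For $\beta\in\{0.89,\,1/2\}$, choose $\tilde a_r=\beta a_r/\rho_r$ for $r\ge1$ and put the remaining norm on label $0$. The unnormalized heralded vector $\varphi$ then satisfies

$$\|\varphi-\beta\,\Psi\otimes|0\rangle\|\le\delta.$$

With $\beta=0.89$, the success probability is at least $0.88^2>3/4$, and (S3) bounds the error by $\epsilon$.

With $\beta=1/2$, apply one round of amplitude amplification [15] to the whole circuit $U$:

$$U(2|0\rangle\langle0|-I)U^\dagger(I-2\Pi)U|0\rangle=2\varphi+(1-4\|\varphi\|^2)U|0\rangle.$$

Since $|1-4\|\varphi\|^2|\le5\delta$, this is within $7\delta\le\epsilon$ of $\Psi\otimes|0\rangle$.

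**Complexity.** The three steps use at most

$$2K+10K\Big\lceil\frac{2w}{\log(K+1)}\Big\rceil+MN\Big\lceil\frac{\log(d+1)}{\log(D+1)}\Big\rceil$$

tunable gates, which gives (S5). ∎

**Remark.** Angle errors add linearly, so accuracy of order $\epsilon/k$ per angle suffices. The saving does not rely on infinitely precise angles.

### D. Optimality

**Proof of Theorem 2.** Both upper bounds follow from (S5), because $M$ and $\Lambda$ are fixed. For the lower bound there are two cases.

**Case $L\ge K^3$.** Take $Q=\lfloor cL/(K\log L)\rfloor$, which is at least $\sqrt L$ for large $L$. Take $G$ from Lemma 7, and for $u\in G^K$ let

$$\Psi_u=K^{-1/2}\sum_r|r\rangle|\psi_{u_r}\rangle.$$

In $\Delta=KM$ copies, project the first $M$ labels onto $1$, the next $M$ onto $2$, and so on. This sends $\Psi_u^{\otimes\Delta}$ to $K^{-KM/2}\bigotimes_r\psi_{u_r}^{\otimes M}$. Least singular values multiply under tensor products, so

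$$\Big\|\sum_u\alpha_u\Psi_u^{\otimes\Delta}\Big\|\ge K^{-KM/2}Q^{-CKQ}\|\alpha\|_2.$$

Lemma 6 applies with $R=Q^{KM}$ provided that

$$L>\log(KM)+\tfrac12KM\log(KQ)+CKQ\log Q.$$

The first two terms are $\mathcal O(L^{1/3}\log L)$, and the last is at most $L/2$ for small $c$. So the condition holds for large $L$, and Lemma 5 gives

$$k\ge\frac{KM\log Q}{\log(KM+1)}\ge\frac{K\log L}{2\log(K+1)}. \tag{S6}$$

The last expression is also $\Omega(K)$. If $K\to\infty$ and $\log L/\log K\to\infty$, then $\log Q\sim\log L$ and $\log(KM+1)\sim\log K$. The first inequality in (S6) then gives the leading constant.

**Case $L<K^3$.** Now $K\ge2$, and it suffices to prove $k=\Omega(K)$. Fix all the multipliers and put $Q=\lceil\sqrt K\rceil$. For $u\in\{0,\dots,Q-1\}^{K-1}$, take $a_r=u_r/(Q\sqrt K)$ for $r<K$, and let $a_K$ complete the norm.

These $R=Q^{K-1}$ states have nonnegative overlaps. They are therefore at least $1/(2K)$ apart in the distance $\sqrt{2-2|\langle\cdot|\cdot\rangle|}$ between rays. Attaching the $g_u$ does not reduce this distance. Since $\epsilon\le1/(12K)$, the $\chi_u$ are at least $1/(4K)$ apart, and their overlaps have modulus at most $1-1/(32K^2)$.

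For $\Delta=\lceil32K^2\ln R\rceil$, the off-diagonal entries of the Gram matrix of the $\chi_u^{\otimes\Delta}$ have modulus at most $1/R$. The matrix is strictly diagonally dominant, so $\mathcal D_\Delta\ge R$. As $\Delta=\mathcal O(K^4)$, Lemma 5 gives $k\ge(K-1)\log Q/\log(\Delta+1)=\Omega(K)$. ∎

## 4. Gaussian mixtures

**Lemma 13 (Narrow components).** *Suppose $2K\sigma\le1$, $2^n\ge1/\sigma$ and $\epsilon\le1/(12K)$. A circuit that heralds either the labelled or the summed Gaussian mixture satisfies*

$$\mathcal D_K\ge\big((4K)^3\sigma\big)^{-K}.$$

*Proof.* Put $Q=\lfloor1/(2K\sigma)\rfloor\ge1/(4K\sigma)$. Partition $[0,1)$ into $KQ$ equal half-open intervals $I_{r,q}$, each of length at least $2\sigma$. For $u\in\{1,\dots,Q\}^K$, take equal $a_r$. Give component $r$ width $\sigma$, with its mean at the centre of $I_{r,u_r}$.

That interval contains at least $\sigma2^n$ grid points where $e^{-(x-\mu)^2/\sigma^2}\ge1/e$. The sum of this function over the whole grid is at most $1+\sqrt\pi\sigma2^n\le2.8\,\sigma2^n$. So the normalized component has norm at least $1/3$ on its interval.

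All amplitudes are positive, and the sum of the $K$ components has norm at most $K$. Either mixture therefore has norm at least $1/(3K)$ on each $I_{r,u_r}$. It follows that $\chi_u$ has norm at least $1/(4K)$ there.

Let $\Pi_u$ project the data register of copy $r$ onto $I_{r,u_r}$, for every $r$. These projectors are mutually orthogonal. Let $\Pi'$ project onto the span of the $\chi_u^{\otimes K}$. The standard dimension bound on decoding [16] reads

$$Q^K(4K)^{-2K}\le\sum_u\|\Pi_u\chi_u^{\otimes K}\|^2\le\sum_u\mathrm{Tr}(\Pi_u\Pi')\le\mathcal D_K.\qquad∎$$

**Proof of Theorem 3.**

**(a)** Take $h=1$, $f=(x,x^2)$ and $\lambda=(\mu/s^2,-1/(2s^2))$. Lemma 12 with $M=2$ and $\Lambda=\sigma^{-2}$ gives the upper bound.

The subfamily $s\in[1/2,1]$ is regular and does not depend on $\sigma$. Theorem 2 therefore gives $k=\Omega(K+K\log L/\log(K+1))$ with an absolute constant. If $1/\sigma<(4K)^6$, this already proves the claim. Otherwise, Lemmas 5 and 13 also give

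$$k\ge\frac{K\log(1/\sigma)}{2\log(K+1)}, \tag{S7}$$

and the two bounds together prove it.

**(b)** For the upper bound, prepare (2) deterministically with error $\epsilon/(2\sqrt K)$. This at most doubles $L$. Then herald on the uniform superposition of the labels. The ideal result is $K^{-1/2}\sum_ra_r\psi_{\lambda^{(r)}}$, whose norm is at least $K^{-1/2}$ because all overlaps are nonnegative. By (S3) the error is at most $\epsilon$, and the success probability is at least $1/(2K)$.

For the lower bound, the larger of $L$ and $1/\sigma$ is at least $\sqrt{L/\sigma}\ge(4K)^8$. If the larger is $1/\sigma$, then (S7) suffices, since Lemma 13 covers the summed mixture.

Otherwise put $Q=\lfloor\sqrt L\rfloor$ and restrict to $\mu=0$ and $s\in[1/2,1]$. This is a regular family with the single constraint $x^2$. Lemma 7 supplies $KQ$ states whose least singular value is at least $\delta=(KQ)^{-CKQ}$. Hence some linear map $A$, of norm at most $1/\delta$, sends these states to orthonormal vectors $|\lambda\rangle$.

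Split their parameters into $K$ groups $G_r$ of size $Q$. For $u\in\prod_rG_r$, let $\Phi_u=n_u^{-1}\sum_r\psi_{u_r}$ be the normalized sum, so that $n_u\le K$. For $u,v\in\prod_rG_r$, the amplitude

$$\langle v_1,\dots,v_K|A^{\otimes K}\Phi_u^{\otimes K}$$

equals $n_u^{-K}$ if $u=v$ and vanishes otherwise. Thus $\|\sum_u\alpha_u\Phi_u^{\otimes K}\|\ge(\delta/K)^K\|\alpha\|_2$.

Lemma 6 applies once $L>CK^2Q\log(KQ)$. This holds for large $L$, because $K^2Q\le L^{3/4}$. Lemma 5 now gives

$$k\ge\frac{K\log Q}{\log(K+1)}=\Omega\!\left(\frac{K\log(L/\sigma)}{\log(K+1)}\right),$$

which is also $\Omega(K)$.

**(c)** For $K=1$, Lemmas 5 and 13 give $(1+k/p)^p\ge1/(64\sigma)$. Rearranging proves the claim. ∎
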